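# SIGMOID SMOOTHING FOR OPTIMAL CONTROL OF THE OBSTACLE PROBLEM: SECOND-ORDER POINTS HAVE M-STATIONARY LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the sigmoid smoothing method for a program with a continuum of complementarity constraints, the tracking-type distributed control of the obstacle problem for the Laplacian. In two or more space dimensions, the existing convergence theory of smoothing methods gives only C-stationarity unless further assumptions are made on the iterates. We prove, in every dimension, that approximate KKT solutions satisfying the weak second-order necessary condition accumulate only at M-stationary points. We assume a bounded target, a continuous source, a $C^2$ obstacle strictly below the boundary values, and control bounds that are absent or satisfy explicit inequalities. No strict complementarity or nondegeneracy is assumed, and the KKT residuals may tend to zero in the maximum norm at any rate. In dimension at least two, bounded Morse indices already suffice, which is false for finite-dimensional programs. In dimension at most three, under an explicit condition on smoother data, the sign conditions of S-stationarity hold outside a Lebesgue null set. The required KKT solutions always exist. Examples with vanishing residuals show that the second-order hypothesis cannot be dropped and that full S-stationarity can fail.

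**Key words:** *complementarity constraints, obstacle problem, smoothing method, M-stationary point, Morse index*

**Mathematics Subject Classification:** *90C33, 49K21, 49M20, 35R35*

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain. We are concerned with the following mathematical program with complementarity constraints (MPCC):

$$
\begin{aligned}
\min\ & \tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\\
\text{s.t. }& a\le u\le b,\quad -\Delta y=u+f+\lambda,\\
& y-\psi\ge0,\quad \lambda\ge0,\quad (y-\psi)\lambda=0,
\end{aligned}\tag{1.1}
$$

where $(y,u,\lambda)\in H_0^1(\Omega)\times L^2(\Omega)\times L^2(\Omega)$ and $\|\cdot\|$ is the $L^2$ norm. Here $y$ is the state, $u$ the control, $\psi$ the obstacle and $\lambda$ the contact force.

Problem (1.1) is the model MPCC in function space (see [1, 15]). Its discretizations are large MPCCs with one complementarity pair per grid point. It is commonly solved by smoothing, and the basic question is which kind of stationary point is reached. C-stationarity is a weak answer, since it allows both multipliers of a biactive pair to be negative.

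For finitely many pairs, second-order information improves the answer. Fukushima and Pang [8] smooth a pair $(G,H)$ by an equation equivalent to

$$G>0,\quad H>0,\quad GH=\alpha^2,$$

which also appears in [7]. They obtain B-stationarity under MPCC-LICQ, the weak second-order necessary condition and asymptotic weak nondegeneracy. For the relaxation $GH\le t$, Scholtes [18] obtains M-stationarity from MPCC-LICQ and a second-order condition, and S-stationarity under upper level strict complementarity. Recent accounts are given in [14, 20].

He, Shen and Zhang [11] use the integral of the sigmoid function from [5]. Their smooth constraint can be written as

$$e^{-G/\alpha}+e^{-H/\alpha}=1.\tag{1.2}$$

Their aim is a second-order convergence theorem free of nondegeneracy assumptions, together with the existence of the KKT solutions that it requires. They close by asking about weaker assumptions and problems of much higher dimension. Their argument for S-stationarity rests on [11, Lemma 2.8(3)], in which the parameters are chosen after the iterates. The method chooses them in the opposite order, so we do not use that result.

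All these proofs isolate one pair and move it along the smooth curve. For (1.1) this is impossible, and less is known. Hintermüller and Kopacka [12, 13] and Schiela and D. Wachsmuth [17] obtain forms of C-stationarity for limits of regularized problems. M-stationarity of local minimizers is derived for $d=1$ in [16]. G. Wachsmuth [19] derives it through a nonsmooth regularization, assuming that the adjoint states converge in capacity.

The obstruction for $d\ge2$ is homogenization. The smoothed adjoint equation has the form

$$-\Delta p_k+c_kp_k=y_k-y_d,\qquad c_k\ge0,$$

and the two multipliers are $p_k$ and $c_kp_k$. Suppose that $c_k$ is huge on many tiny sets and negligible elsewhere. Then one multiplier nearly vanishes at each point, yet both can be nonzero in the limit, because of the "strange term" of Cioranescu and Murat [6]. Harder and Wachsmuth [10] use this effect to show that the limiting normal cone in Sobolev spaces is far larger than its finite-dimensional counterpart.

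This paper shows that second-order information removes the strange term wherever the multipliers are negative. We apply (1.2) to $(y-\psi,\lambda)$ and make the assumptions (A1) and (A2) of Section 2. They concern only the regularity of the data and the position of the obstacle and the control bounds. For KKT residuals tending to zero in the maximum norm, we prove the following.

- Under the weak second-order necessary condition, every accumulation point is M-stationary. For $d\ge2$, bounded Morse indices suffice (Theorem 3.4).
- If moreover $d\le3$, $f+\Delta\psi$ is $C^2$, and two explicit functions of the data are nonzero almost everywhere, the signs required by S-stationarity hold outside a null set (Theorem 3.5).

To our knowledge, this is the first result in dimension $d\ge2$ that takes a smoothing method for (1.1) beyond C-stationarity using only first- and second-order conditions of the subproblems.

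The proof has two parts. First, the state equation confines the sign of the adjoint state to a whole ball. For this we adapt the barrier that Caffarelli [4] uses for directional monotonicity near free boundaries. Second, testing the Hessian with a localized adjoint state gives an $L^4$ bound on its gradient. The principle that stability gives higher integrability and hence compactness is known for stable semilinear equations [3], although our estimate is different.

Section 2 gives the definitions and auxiliary estimates. Section 3 contains the convergence theorems. Section 4 treats the existence and computation of the KKT solutions, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries and the Smoothing Method

Put $G=y-\psi$ and $F=f+\Delta\psi$, so that the state equation reads $-\Delta G=u+F+\lambda$. We use the following assumptions.

**(A1)** $\Omega$ is a bounded Lipschitz domain, $\nu>0$, $y_d\in L^\infty(\Omega)$, $f\in C(\overline\Omega)$, $\psi\in C^2(\overline\Omega)$, and $\psi<0$ on $\partial\Omega$. The bounds are constants with $-\infty\le a<0<b\le\infty$.

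**(A2)** $b+F>0$ in $\Omega$.

Assumption (A1) is in force throughout. Assumption (A2) says that the control is strong enough to lift the state off the obstacle. It is void when $b=\infty$.

We write $\Pi$ for the projection onto $[a,b]$, $w^\pm=\max\{\pm w,0\}$, and $[w]_{x,r}$ for the mean of $w$ over the ball $B_r(x)$. A function with bounded Laplacian lies in $W^{2,s}_{\rm loc}$ for all $s<\infty$ and is identified with its $C^1$ representative. Other functions are evaluated by their Lebesgue values.

**Definition 2.1.** Let $(y,u,\lambda)$ be feasible for (1.1).

(1) It is *W-stationary* if there are $p\in H_0^1\cap L^\infty$, for which every point of $\Omega$ is a Lebesgue point, and a finite signed measure $\mu\in H^{-1}$ such that
$$-\Delta p+\mu=y-y_d,\qquad u=\Pi(-p/\nu),\qquad \lambda p=0,\qquad G\mu=0.$$

(2) It is *C-stationary* if, in addition, the measure $p\mu$ is nonnegative.

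(3) It is *M-stationary* if, in addition to (1) and (2), $|\mu|(\{p<0\})=0$.

(4) It is *S-stationary* if (1) holds with $p\in\mathcal K$ and $\langle\mu,z\rangle\ge0$ for all $z\in\mathcal K$. Here $\mathcal K$ consists of the $z\in H^1_0$ with $\int\lambda z=0$ and $z\ge0$ on $\{G=0\}$ up to a set of capacity zero.

The multipliers of $G\ge0$ and $\lambda\ge0$ are $\mu$ and $p$. Condition (3) says that $\mu\ge0$ where $p>0$ and $\mu=0$ where $p<0$, which is the usual M-stationarity alternative. Splitting the biactive set by the sign of $p$ gives the decomposition used in [19], up to sign conventions. Condition (4) is that of [15].

The next lemma collects three elliptic estimates.

**Lemma 2.2.**

(1) *If $w$ is bounded and $\Delta w\ge-M$ in $\Omega$ in the sense of distributions, with $M\ge0$, then every point is a Lebesgue point of $w$. Moreover, $w(x)\le[w]_{x,r}+Mr^2$ whenever $B_r(x)\subset\Omega$.*

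(2) *If $w>0$ is bounded and $|\Delta w|\le A\rho^{-2}w$ in $B_\rho(x)$, then $\rho|\nabla w(x)|\le C(A,d)\,w(x)$.*

(3) *If $q>0$ has bounded Laplacian in $B_{2r}$ and*
$$\sup_{B_{2r}}q+\int_{B_{2r}}\Big(|\nabla q|^2+q(\Delta q)^2+|\nabla q|^2|\Delta q|\Big)\le A,$$
*then $\int_{B_r}|\nabla q|^4\le C(A,r,d)$.*

*Proof.* (1) The function $w+M|\cdot-x|^2/(2d)$ is subharmonic. It has an upper semicontinuous representative that satisfies the sub-mean inequality and is the limit of its means at every point. Upper semicontinuity and convergence of the means give the Lebesgue property.

(2) Scale to $\rho=1$. Then $\Delta w=Vw$ with $|V|\le A$. Harnack's inequality [9, Theorem 8.20] gives $w\le Cw(x)$ in $B_{1/4}(x)$, and the interior gradient estimate for Poisson's equation gives the claim.

(3) Take $\zeta\in C_c^\infty(B_{2r})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_r$. Put
$$\chi=\zeta^4,\qquad X=\int\chi q|D^2q|^2,\qquad Y=\int\chi|\nabla q|^4.$$
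Both integrals are finite. Multiply the identity
$$|D^2q|^2-(\Delta q)^2=\operatorname{div}\big(\tfrac12\nabla|\nabla q|^2-\Delta q\,\nabla q\big)$$
by $\chi q$ and integrate by parts, which is justified by approximation in $W^{2,s}_{\rm loc}$. This gives
$$
\begin{aligned}
X={}&\int\chi q(\Delta q)^2+\frac32\int\chi|\nabla q|^2\Delta q+\int q\Delta q\,\nabla\chi\cdot\nabla q\\
&+\frac12\int q|\nabla q|^2\Delta\chi+\int|\nabla q|^2\nabla\chi\cdot\nabla q .
\end{aligned}
$$
The first four terms are bounded by the hypothesis and the Cauchy–Schwarz inequality. The last is at most $C\int\zeta^3|\nabla q|^3\le CY^{3/4}$. Hence $X\le C+CY^{3/4}$. Another integration by parts gives
$$Y=-\int q\operatorname{div}(\chi|\nabla q|^2\nabla q)\le C+C\sqrt{XY}+CY^{3/4}.$$
Thus $Y\le C(1+Y^{7/8})$, and so $Y\le C$. □

We now describe the method. For $\alpha\in(0,1]$, equation (1.2) with $H=\lambda$ is equivalent to
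$$G>0,\qquad \lambda=\beta_\alpha(G):=-\alpha\ln(1-e^{-G/\alpha}).$$
The map $\beta_\alpha$ is a decreasing involution of $(0,\infty)$, and it increases with $\alpha$. Put $c=-\beta_\alpha'(G)$ and $m=\beta_\alpha''(G)$. Differentiation gives

$$c=\frac1{e^{G/\alpha}-1}=e^{\lambda/\alpha}-1,\qquad \alpha m=c+c^2.\tag{2.1}$$

Since $1-e^{-s}\le s\le e^s-1$, it follows that

$$\lambda\le\alpha c,\qquad cG\le\alpha,\qquad c\le mG.\tag{2.2}$$

The smooth approximation problem, posed for $u\in L^\infty(\Omega)$, is

$$
\begin{aligned}
\min\ &\varphi_\alpha(u)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\\
\text{s.t. }&a\le u\le b,\quad -\Delta y=u+f+\beta_\alpha(y-\psi).
\end{aligned}\tag{2.3}
$$

**Lemma 2.3.** *Let $t_0=\min_{\partial\Omega}|\psi|$. For each $u\in L^\infty$, the equation in (2.3) has a unique solution $y\in H_0^1\cap L^\infty$ with $\inf G>0$. It satisfies*
$$\lambda\le\Lambda_u:=\max\{\|u+F\|_\infty,\ \beta_1(t_0)\}.$$
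*The function $\varphi_\alpha$ is smooth on $L^\infty$. Let $L=-\Delta+c$, and let $p,z\in H_0^1$ solve $Lp=y-y_d$ and $Lz=h$. Then*

$$\varphi_\alpha'(u)h=\int(\nu u+p)h,\qquad \varphi_\alpha''(u)[h,h]=\nu\|h\|^2+\int(1+mp)z^2.\tag{2.4}$$

*Proof.* Put $t=\beta_\alpha(\Lambda_u)\le t_0$ and replace $\beta_\alpha(G)$ by $\beta_\alpha(\max\{G,t\})$. This nonlinearity is bounded, Lipschitz and nonincreasing, so the modified equation has a bounded solution. On $\{G<t\}$ we have $-\Delta G=u+F+\Lambda_u\ge0$. Testing with $(t-G)^+\in H_0^1$ gives $G\ge t$. Uniqueness follows from monotonicity.

The implicit function theorem in $L^\infty$ shows that $y$ depends smoothly on $u$, with $Ly'=h$ and $Ly''=m(y')^2$ in the direction $h$. These equations give (2.4). □

**Definition 2.4.** Let $\varepsilon\in[0,1]$. A control $u\in L^\infty$ with $a\le u\le b$ is an *$\varepsilon$-KKT solution* of (2.3) if
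$$\|u-\Pi(-p/\nu)\|_\infty\le\varepsilon.$$
A direction $h\in L^\infty$ is *admissible* if it vanishes almost everywhere outside $\{a+\varepsilon<u<b-\varepsilon\}$. For $\kappa\ge0$, let $\operatorname{ind}_\kappa(u)$ be the supremum of the dimensions of the spaces of admissible directions on which
$$\varphi_\alpha''(u)[h,h]+\kappa\|h\|^2$$
is negative definite. The *Morse index* is $\operatorname{ind}_0(u)$, and the *weak second-order necessary condition* is $\operatorname{ind}_0(u)=0$.

**Lemma 2.5.** *There is $M\ge1$, independent of $\alpha,\varepsilon,a,b$, such that at every $\varepsilon$-KKT solution the functions $u,p,\lambda,G,\Delta G$ and $y-y_d$ are bounded in modulus by $M$, and*

$$\int\big(|\nabla p|^2+cp^2+c|p|\big)\le M,\qquad \Delta p^\pm\ge-M.\tag{2.5}$$

*On each ball compactly contained in $\Omega$, the function $\sqrt G$ has a Lipschitz constant independent of $\alpha$, $\varepsilon$ and $u$.*

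*Proof.* Since $y-y_d\ge\psi-y_d$ and $c\ge0$, the maximum principle gives $p\ge-C$. Hence $u\le C$. Where $y>1+\max\psi^+$ we have $\lambda\le\beta_1(1)$, so the maximum principle gives $y\le C$. This bounds $y-y_d$, then $p$ and $u$, and then $\lambda$ and $\Delta G$ by Lemma 2.3.

Testing $Lp=y-y_d$ with $p$ and with approximations of $\operatorname{sign}p$ gives the integral bound. Kato's inequality gives $\Delta p^\pm\ge-|y-y_d|$.

Finally, suppose $B_{r_0}(x)\subset\Omega$. Put $w=G+G(x)$ and $\rho=r_0\sqrt{G(x)/M}\le r_0$. Then $|\Delta w|\le r_0^2\rho^{-2}w$, and Lemma 2.2(2) gives $|\nabla G(x)|\le C\sqrt{G(x)}$. □

## 3 Convergence Analysis

In this section $u_k$ is an $\varepsilon_k$-KKT solution of (2.3) with parameter $\alpha_k$, where $\alpha_k\to0$ and $\varepsilon_k\to0$. The associated objects carry the subscript $k$, and constants $C$ do not depend on $k$. Accumulation points of $(y_k,u_k,\lambda_k)$ are taken in the weak topology.

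We begin with the first-order result. Results of this kind are known for other smoothings [13, 17], and we include the proof to obtain the regularity in Definition 2.1.

**Theorem 3.1.** *Under (A1), the sequence has accumulation points, and each accumulation point $(\bar y,\bar u,\bar\lambda)$ is C-stationary with some multipliers $(\bar p,\bar\mu)$. Along a subsequence, $u_k\to\bar u$ and $p_k\to\bar p$ in $L^2$, $p_k\rightharpoonup\bar p$ in $H_0^1$, and $y_k\to\bar y$ locally uniformly.*

*Proof.* Lemma 2.5 gives the stated convergences, as well as weak* convergence of $c_kp_k$ to a finite measure $\bar\mu$. The state equation, the adjoint equation and the projection formula pass to the limit. In particular $\bar\mu\in H^{-1}$. By (2.2) and (2.5),
$$\lambda_kG_k\le\alpha_k^2,\qquad G_kc_k|p_k|\le M\alpha_k,\qquad \int\lambda_kp_k^2\le M\alpha_k.$$
Hence $\bar\lambda\bar G=0$, $\bar G\bar\mu=0$ and $\bar\lambda\bar p=0$. Since $\Delta\bar p^\pm\ge-M$, every point is a Lebesgue point of $\bar p$.

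Let $\phi\in C_c^\infty(\Omega)$. The mollifications of $\phi\bar p$ converge to it in $H_0^1$, and boundedly at every point. Therefore

$$\int\phi\bar p\,d\bar\mu=\int\Big((\bar y-y_d)\bar p\phi-\bar p\nabla\bar p\cdot\nabla\phi-\phi|\nabla\bar p|^2\Big).\tag{3.1}$$

The same expression formed with $y_k$ and $p_k$ equals $\int\phi c_kp_k^2$. For $\phi\ge0$, weak lower semicontinuity now shows that (3.1) is nonnegative. □

Fix such a subsequence and put
$$\Sigma=\{x\in\Omega:\ \bar G(x)=0,\ \bar p(x)<0\}.$$
M-stationarity amounts to $|\bar\mu|(\Sigma)=0$.

The term $\int m_kp_kz^2$ in (2.4) is negative where $p_k<0$. However, $m_k$ can be exponentially large, and $p_k$ need not converge uniformly. Tiny sets on which $p_k>0$ could therefore hide all the negative curvature. The next lemma excludes this near $\Sigma$, using first-order information only.

**Lemma 3.2.** *Assume (A1) and (A2), and let $x_0\in\Sigma$. There are $K>0$ and functions $v_k\ge0$, with $v_k\to0$ in $H_0^1\cap L^\infty$ and $\|L_kv_k\|_\infty\le C$, that have the following property. For each sufficiently small $r>0$ and all large $k$, we have in $B_r(x_0)$:*

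(i) *$a+\varepsilon_k<u_k<b-\varepsilon_k$ almost everywhere;*

(ii) *$v_k-p_k\ge KG_k$;*

(iii) *$m_kv_k^3\le1$.*

*Proof.* Write $B_r=B_r(x_0)$. In each estimate below, $r$ is first chosen small and then $k$ large.

*Step 1: the force near $x_0$.* Since $\bar G\ge0=\bar G(x_0)$, the mean of $\bar G$ over $\partial B_r$ is nonnegative. This mean equals
$$\int_0^r\frac td\,[\Delta\bar G]_{x_0,t}\,dt.$$
Moreover $\Delta\bar G\le-\bar u-F$, and $x_0$ is a Lebesgue point of $\bar u+F$. It follows that
$$\min\{b,\ |\bar p(x_0)|/\nu\}=\bar u(x_0)\le-F(x_0)<b.$$
Hence $0<|\bar p(x_0)|\le-\nu F(x_0)<\nu b$. Set
$$\theta=-\frac{F(x_0)}{20},\qquad \delta=\frac{|\bar p(x_0)|}{20}\le\nu\theta,\qquad K=\frac{(62d+1)M}{\theta}.$$
We may assume $|F-F(x_0)|+\varepsilon_k\le\theta$ in $B_{3r}$. The identity $\Delta G_k+\lambda_k=-u_k-F$ and Definition 2.4 then give, almost everywhere in $B_{3r}$,

$$
\begin{aligned}
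\Delta G_k+\lambda_k&\ge18\theta\quad\text{where }p_k\ge-\delta,\\
\Delta G_k+\lambda_k&\le22\theta\quad\text{where }p_k\le\delta.
\end{aligned}\tag{3.2}
$$

*Step 2: preliminary bounds.* We claim that in $B_{2r}$

$$KG_k\le\delta,\qquad p_k\le30Mr^2\le\delta,\qquad KG_k\le r^2\ \text{ wherever }p_k\ge-\delta.\tag{3.3}$$

The first bound follows from $\bar G(x_0)=0$ and locally uniform convergence.

For the second, put $S(r)=r^{-2}\sup_{B_r}\bar p^+$. The set $\{\bar p>0\}$ has density zero at $x_0$. Thus, for small $r$, Lemma 2.2(1) gives
$$\sup_{B_r}\bar p^+\le2^d[\bar p^+]_{x_0,2r}+Mr^2\le\tfrac18\sup_{B_{2r}}\bar p^++Mr^2.$$
That is, $S(r)\le\frac12S(2r)+M$, and iteration yields $\limsup_{r\to0}S(r)\le2M$. So $\bar p^+\le27Mr^2$ in $B_{3r}$. For $x\in B_{2r}$, convergence in $L^1$ now gives
$$p_k^+(x)\le[p_k^+]_{x,r}+Mr^2\le30Mr^2.$$

For the third, put $\omega_k(r)=[\,|p_k-\bar p(x_0)|\,]_{x_0,3r}$, so that $\lim_{r\to0}\lim_{k\to\infty}\omega_k(r)=0$. Suppose that $x\in B_{2r}$ and $KG_k(x)>r^2$. By the Lipschitz bound on $\sqrt{G_k}$, we have $KG_k\ge r^2/4$ in $B_{\sigma r}(x)$, where $\sigma\in(0,1]$ is independent of $x$, $r$ and $k$. In this ball $c_k\le4K\alpha_k/r^2\le1$, and so $|\Delta p_k|\le2M$. Therefore
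$$p_k(x)\le\bar p(x_0)+(3/\sigma)^d\omega_k(r)+2Mr^2<-\delta.$$
This proves (3.3).

Lemma 2.2(1) also gives $p_k^-\le|\bar p(x_0)|+3^d\omega_k(r)+Mr^2$ in $B_{2r}$. Together with (3.3) and $|\bar p(x_0)|<\nu b$, this keeps $-p_k/\nu$ in a fixed compact subinterval of $(a,b)$. Conclusion (i) follows.

*Step 3: comparison with the state.* Let $E_k=\{\lambda_k>16\theta\}$, and let $v_k\in H_0^1$ solve
$$L_kv_k=K(M+2\theta)\mathbf 1_{E_k}.$$
By (2.1) and comparison with constants,

$$0\le v_k\le\frac{K(M+2\theta)}{e^{16\theta/\alpha_k}-1}.\tag{3.4}$$

Testing the equation with $v_k$ shows that $v_k\to0$ in $H_0^1$ as well.

Fix $x_1\in B_r$. On the closure of $B_r(x_1)$, which lies in $B_{2r}$, consider
$$W=p_k-v_k+KG_k-31M|x-x_1|^2.$$
At any point where $W>0$ we have
$$p_k\ge p_k-v_k>-KG_k\ge-\delta.$$
If such a point lay on $\partial B_r(x_1)$, then (3.3) would give $W\le30Mr^2+r^2-31Mr^2\le0$. So $W\le0$ on that sphere.

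On $\{W>0\}$ we have $c_k(p_k-v_k)\ge-Kc_kG_k\ge-K\alpha_k$. There we also have
$$\Delta G_k+(M+2\theta)\mathbf 1_{E_k}\ge2\theta,$$
by (3.2) outside $E_k$ and by $|\Delta G_k|\le M$ on $E_k$. Hence, once $\alpha_k\le\theta$,
$$
\begin{aligned}
\Delta W&=c_k(p_k-v_k)-(y_k-y_d)+K\big(\Delta G_k+(M+2\theta)\mathbf 1_{E_k}\big)-62dM\\
&\ge K\theta-(62d+1)M=0
\end{aligned}
$$
almost everywhere on $\{W>0\}$. By the maximum principle this set is empty. The inequality $W(x_1)\le0$ is conclusion (ii).

*Step 4: an upper bound on the force.* Let $t_k=\beta_{\alpha_k}(23\theta)$, which tends to zero. For $x_1\in B_r$, put $V=G_k+\theta|x-x_1|^2/(2d)$. Then $V\ge t_k$ on $\partial B_r(x_1)$. Where $V<t_k$ in $B_r(x_1)$ we have $\lambda_k>23\theta$, so $\Delta V\le0$ by (3.2) and (3.3). The minimum principle gives $V(x_1)\ge t_k$, that is, $\lambda_k(x_1)\le23\theta$. By (2.1) and (3.4),
$$m_kv_k^3\le C\alpha_k^{-1}e^{46\theta/\alpha_k}e^{-48\theta/\alpha_k}\quad\text{in }B_r.$$
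The right side tends to zero, which proves (iii). □

Call $x_0\in\Sigma$ *good* if $\bar p\bar\mu=0$ and $\bar p\in W^{1,4}$ in some ball around $x_0$. Every other point of $\Sigma$ produces a localized direction of unbounded negative curvature.

**Lemma 3.3.** *Assume (A1) and (A2), and suppose that $x_0\in\Sigma$ is not good. For each sufficiently small $r$ and all large $k$, there are $z_k\in H_0^1$ and admissible directions $h_k=L_kz_k$, both supported in $B_r(x_0)$, such that*
$$\|h_k\|\le C,\qquad \varphi_{\alpha_k}''(u_k)[h_k,h_k]\to-\infty.$$

*Proof.* Take $v_k$ from Lemma 3.2 and put $q_k=v_k-p_k$. Then $q_k$ is bounded in $H_0^1\cap L^\infty$, $|L_kq_k|\le C$, and $q_k\ge KG_k>0$ in $B_r$. Choose $\zeta\in C_c^\infty(B_r)$ with $\zeta=1$ on $B_{r/2}$, and set
$$z_k=\zeta q_k,\qquad h_k=L_kz_k=\zeta L_kq_k-2\nabla\zeta\cdot\nabla q_k-q_k\Delta\zeta.$$
Each $h_k$ lies in $L^\infty$ and is admissible by Lemma 3.2(i). Moreover $\|h_k\|+\|z_k\|\le C$.

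Suppose that $\varphi_{\alpha_k}''(u_k)[h_k,h_k]$ is bounded below along a subsequence. Working along it, we show that $x_0$ is good.

Since $-p_k=q_k-v_k$, formula (2.4) gives
$$\int\zeta^2m_k(q_k-v_k)q_k^2\le C.$$
For nonnegative numbers, $vq^2\le\frac12q^3+4v^3$. Using Lemma 3.2(iii) and $|p_k|\le q_k+v_k$, we obtain

$$\int_{B_{r/2}}m_kq_k^3\le C,\qquad \int_{B_{r/2}}m_k|p_k|^3\le C.\tag{3.5}$$

Next we estimate $\nabla q_k$. In $B_r$, the bounds $c_kG_k\le1$ and $q_k\ge KG_k$ give
$$|\Delta q_k|\le c_kq_k+C\le Cq_k/G_k.$$
For $x\in B_{r/2}$, let $\rho=\tau\sqrt{G_k(x)}$. By Lemma 2.5 we can fix $\tau>0$, independent of $x$ and $k$, such that $B_\rho(x)\subset B_r$ and $G_k\ge G_k(x)/4$ in $B_\rho(x)$. Lemma 2.2(2) then yields
$$|\nabla q_k|^2\le Cq_k^2/G_k\quad\text{in }B_{r/2}.$$
Now use $c_k\le m_kG_k$ and $c_k^2\le m_k$. In $B_{r/2}$ they give
$$
\begin{aligned}
|\nabla q_k|^2|\Delta q_k|&\le c_kq_k|\nabla q_k|^2+C|\nabla q_k|^2\le Cm_kq_k^3+C|\nabla q_k|^2,\\
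q_k(\Delta q_k)^2&\le2m_kq_k^3+C.
\end{aligned}
$$
By (3.5) and Lemma 2.2(3),

$$\int_{B_{r/4}}|\nabla q_k|^4\le C.\tag{3.6}$$

Since $v_k\to0$ in $H^1_0$, it follows that $\bar p\in W^{1,4}(B_{r/4})$ and that the functions $|\nabla(p_k-\bar p)|^2$ are uniformly integrable on $B_{r/4}$.

We deduce strong convergence by the truncation argument of [2]. Let $0\le\phi\in C_c^\infty(B_{r/4})$, and let $T_\eta$ be truncation to $[-\eta,\eta]$. Test the adjoint equation with $\phi T_\eta(p_k-\bar p)$. By (2.5),
$$\int\phi\nabla p_k\cdot\nabla T_\eta(p_k-\bar p)\le C\eta.$$
As $T_\eta(p_k-\bar p)\rightharpoonup0$ in $H_0^1$, this implies
$$\limsup_k\int_{\{|p_k-\bar p|<\eta\}}\phi|\nabla(p_k-\bar p)|^2\le C\eta.$$
The complementary set has measure tending to zero, so its contribution vanishes by uniform integrability. Letting $\eta\to0$ gives $p_k\to\bar p$ in $H^1_{\rm loc}(B_{r/4})$.

Finally, $c_k\le\alpha_km_k$ by (2.1). Hence (2.5) and (3.5) give
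$$\int_{B_{r/2}}c_kp_k^2\le\Big(\int_\Omega c_k|p_k|\Big)^{1/2}\Big(\int_{B_{r/2}}c_k|p_k|^3\Big)^{1/2}\le C\sqrt{\alpha_k}.$$
By (3.1) and strong convergence, $\int\phi\bar p\,d\bar\mu=\lim\int\phi c_kp_k^2=0$. Thus $x_0$ is good, a contradiction. □

We can now prove the main result.

**Theorem 3.4.** *Assume (A1) and (A2). Let $u_k$ be $\varepsilon_k$-KKT solutions of (2.3), with $\alpha_k\to0$ and $\varepsilon_k\to0$. Suppose that, for some $\kappa\ge0$, one of the following holds:*

(a) *$\operatorname{ind}_\kappa(u_k)=0$ for all $k$;*

(b) *$d\ge2$ and $\sup_k\operatorname{ind}_\kappa(u_k)<\infty$.*

*Then every accumulation point is an M-stationary point of (1.1). In particular, this holds under the weak second-order necessary condition.*

*Proof.* Pass to a subsequence as in Theorem 3.1. Let $N=\sup_k\operatorname{ind}_\kappa(u_k)$, and let $Z$ be the set of points of $\Sigma$ that are not good.

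Suppose that $Z$ contains $N+1$ points. Apply Lemma 3.3 in disjoint balls around them. Both the directions and their linearized states have disjoint supports. By (2.4), the form $\varphi_{\alpha_k}''(u_k)[h,h]+\kappa\|h\|^2$ is therefore diagonal in these $N+1$ directions, and its diagonal entries tend to $-\infty$. This contradicts the definition of $N$. Hence $Z$ has at most $N$ points.

The measure $\bar p\bar\mu$ vanishes on an open set containing $\Sigma\setminus Z$, so $|\bar\mu|(\Sigma\setminus Z)=0$. In case (a), $Z$ is empty. In case (b), points have capacity zero, so the measure $\bar\mu\in H^{-1}$ has no atoms. In both cases $|\bar\mu|(\Sigma)=0$. Since $\bar\mu$ vanishes on $\{\bar G>0\}$, we conclude that $|\bar\mu|(\{\bar p<0\})=0$. □

In finite dimensions, the step from M- to S-stationarity uses upper level strict complementarity, a condition on the unknown limit. For (1.1), a condition on the data serves this purpose up to a null set.

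**Theorem 3.5.** *In addition to the hypotheses of Theorem 3.4, let $d\le3$ and $F\in C^2(\Omega)$. Suppose that both*
$$F\qquad\text{and}\qquad\Theta:=\psi-y_d+\nu\Delta F$$
*are nonzero almost everywhere. For an accumulation point, let $I_{00}=\{\bar G=0,\ \bar\lambda=0\}$. Then there is a Lebesgue null set $\mathcal N$ such that*
$$\bar p>0,\qquad \bar\mu\ge0,\qquad F>0\qquad\text{on }I_{00}\setminus\mathcal N.$$
*In particular, if $F<0$ in $\Omega$, then strict complementarity holds almost everywhere.*

*Proof.* The function $\bar p$ is continuous in $\{\bar G>0\}$. Since $d<4$, Morrey's embedding makes it continuous near each good point. Hence $O=\{\bar p<0\}\setminus Z$ is open. By Theorem 3.4, $-\Delta\bar p=\bar y-y_d$ in $O$, so $\bar p\in W^{2,2}_{\rm loc}(O)$.

The Laplacian of a $W^{2,2}_{\rm loc}$ function vanishes almost everywhere on its zero set. Applied to $\bar G$, this gives $\bar u=-F$ almost everywhere on $I_{00}$.

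On $I_{00}\cap\{\bar p=0\}$ we have $\bar u=0$, hence $F=0$ almost everywhere. So this set is null.

On $I_{00}\cap O$ we have $\bar u=-F<b$, hence $\bar p=\nu F$, almost everywhere. Therefore $\nu\Delta F=\Delta\bar p=y_d-\psi$ almost everywhere on this set. This says $\Theta=0$, so the set is null as well.

Since $Z$ is finite, $\bar p>0$ almost everywhere on $I_{00}$, and there $F=-\bar u>0$. Finally, $\bar\mu\ge0$ on $\{\bar p>0\}$ by Theorem 3.1. □

**Remark 3.6.** Case (b) of Theorem 3.4 is false for finite-dimensional MPCCs. Consider minimizing $-G-H$ subject to $0\le G\perp H\ge0$. Its smoothing by (1.2) has the KKT point $G=H=\alpha\ln2$, of Morse index one. Both multipliers at the limit equal $-1$. For (1.1) with $d\ge2$, under (A1) and (A2), a limit that is not M-stationary can only be approached with Morse indices tending to infinity.

## 4 Discussion of KKT Solutions to the Smooth Problem

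As stressed in [11], a convergence theorem needs the existence of the points to which it applies. For (2.3) this requires no further assumption.

**Theorem 4.1.** *Under (A1), for every $\alpha\in(0,1]$, problem (2.3) has a $0$-KKT solution satisfying the weak second-order necessary condition.*

*Proof.* Choose $R>\max\{M,M/\nu\}$ and add the constraint $|u|\le R$. By monotonicity, the state depends Lipschitz continuously on the control from $H^{-1}$ to $H_0^1$. The direct method therefore gives a minimizer $u$.

This is a $0$-KKT solution for the modified bounds. Since $M$ does not depend on the bounds, Lemma 2.5 shows that the added constraint is inactive and that $u=\Pi(-p/\nu)$.

For $h\in L^\infty$ supported in $\{a+\eta<u<b-\eta\}$, the controls $u\pm th$ are feasible for small $t$. Hence $\varphi_\alpha''(u)[h,h]\ge0$. The form (2.4) is continuous in $L^2$, so letting $\eta\to0$ covers all admissible directions. □

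Global minimization is not needed to find suitable points. For the rest of this section let $d\le3$, $a=-\infty$ and $b=\infty$. Then $\|L^{-1}h\|_\infty\le C_\Omega\|h\|$, with $C_\Omega$ independent of $c\ge0$.

Given $\alpha$ and a starting control $u^0\in L^\infty$, put
$$R_0=\max\Big\{\|u^0\|_\infty,\ \nu^{-1}C_\Omega\sqrt{2\varphi_\alpha(u^0)}\Big\}.$$
On the ball $\|u\|_\infty\le R_0+2$, Lemma 2.3 bounds $G$ away from zero, so the first three derivatives of $\beta_\alpha$ at $G$ are bounded. Differentiating the adjoint equation gives $p'(u)h=L^{-1}((1+mp)L^{-1}h)$. Hence there is $\Lambda\ge\max\{1,\nu\}$ such that, on this ball,

$$\|p'(u)h\|_\infty\le\Lambda\|h\|,\quad |\varphi_\alpha''(u)[h,h]|\le\Lambda\|h\|^2,\quad |\varphi_\alpha'''(u)[h,h,h]|\le\Lambda\|h\|^3.\tag{4.1}$$

The Hessian is $\nu I+p'(u)$, where $p'(u)$ is compact and self-adjoint on $L^2$.

**Algorithm 4.2.**

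*Step 1.* Choose $u\in L^\infty$. Set $k=1$ and $\alpha_1=1$.

*Step 2.* Choose $\Lambda$ as in (4.1) for $\alpha=\alpha_k$ and $u^0=u$.

*Step 3.* Put $s=u+p/\nu$. If $\|s\|_\infty>\alpha_k$, replace $u$ by $u-(\nu/\Lambda)s$ and repeat Step 3.

*Step 4.* If the Hessian has an eigenvalue below $-1$, take a corresponding eigenfunction $h$ with $\|h\|=1$ and $\int sh\le0$. Replace $u$ by $u+h/\Lambda$ and go to Step 3.

*Step 5.* Set $u_k=u$ and $\alpha_{k+1}=\alpha_k/10$. Increase $k$ by one and go to Step 2.

**Theorem 4.3.** *Assume (A1), $d\le3$ and no control bounds. Then Algorithm 4.2 produces each $u_k$ in finitely many steps, and every accumulation point is M-stationary.*

*Proof.* Fix $k$. As long as the objective has not increased, $\|p/\nu\|_\infty\le R_0$. Step 3 forms a convex combination of $u$ and $-p/\nu$. Step 4 starts from $\|u\|_\infty\le R_0+1$, and the eigenvalue equation gives $\|h\|_\infty\le\Lambda$. Thus both steps stay in the ball on which (4.1) holds.

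By Taylor's formula, Step 3 lowers the objective by at least $\nu^2\|s\|^2/(2\Lambda)$, and Step 4 lowers it by at least $1/(3\Lambda^2)$. So the preceding bounds persist, and Step 4 changes $u$ only finitely often.

An infinite run of Step 3 would give $\|s\|\to0$. By (4.1), successive residuals satisfy
$$\|s^{\rm new}\|_\infty\le(1-\nu/\Lambda)\|s\|_\infty+\|s\|.$$
Hence $\|s\|_\infty\to0$, which would end the run.

Thus $u_k$ is reached. It is an $\alpha_k$-KKT solution with $\operatorname{ind}_1(u_k)=0$, and Theorem 3.4(a) applies. □

## 5 Examples

We show by one construction that the results of Section 3 are sharp for approximate KKT solutions.

Let $\Omega$ be the unit ball, $\nu=1$ and $y_d=1$, with no control bounds. Let $\bar G\in C^4(\overline\Omega)$ be nonnegative, with zero set $A\subset\Omega$. Let $w\ge0$ be smooth and supported in $A$. Define $\bar p\in H_0^1$ by
$$-\Delta\bar p+w\bar p=-1,$$
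so that $\bar p<0$ in $\Omega$. Take $\psi=-\bar G$ and $f=\bar p$. Then $(\bar y,\bar u,\bar\lambda)=(0,-\bar p,0)$ is C-stationary, with the unique multipliers $\bar p$ and $\bar\mu=w\bar p$.

Choose $0\le\chi\in C_c^\infty(\Omega)$ equal to $1$ near $A$, and put
$$y_k=\chi\,\alpha_k\ln\Big(1+\frac1{w+\tau_k}\Big),\qquad u_k=-\Delta y_k-f-\beta_{\alpha_k}(\bar G+y_k).$$
Here $\tau_k=\alpha_k^{1/4}$ if $w\not\equiv0$, and $\tau_k=\alpha_k^2$ if $w\equiv0$. In both cases $y_k\to0$ in $C^2$.

By (2.1), $c_k=w+\tau_k$ on $A$. On the rest of $\{\chi=1\}$ we have $c_k\le\tau_k$, and elsewhere $c_k$ is exponentially small. Hence $c_k\to w$, $\lambda_k\to0$ and $u_k\to\bar u$ uniformly. The maximum principle gives $p_k\to\bar p$ uniformly. So the $u_k$ are $\varepsilon_k$-KKT solutions with $\varepsilon_k\to0$.

If $w\equiv0$, then also $m_k\to0$ uniformly. By (2.4), the Hessians are then positive definite for large $k$.

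**Example 5.1.** Take $\bar G=\big((|x|^2-\frac14)^+\big)^5$ and $w\not\equiv0$. The limit is not M-stationary. Thus the index hypothesis in Theorem 3.4 cannot be dropped.

**Example 5.2.** Take the same $\bar G$ and $w\equiv0$. The Hessians are positive definite, but $\bar p<0$ on a biactive ball, on which $\Theta=0$. Thus M-stationarity cannot be replaced by S-stationarity in Theorem 3.4, and the condition on the data in Theorem 3.5 cannot be dropped.

**Example 5.3.** Take $\bar G=(|x|^2-\frac14)^2$ and $w\equiv0$. Then $\bar p=(|x|^2-1)/(2d)$, the function $F$ is a nonzero polynomial, and $\Theta=-\bar G-8d(d+2)<0$. For $d\le3$ all hypotheses of Theorem 3.5 hold. Yet $\bar p<0$ on the contact sphere, which has positive capacity, so the limit is not S-stationary. Thus the null set in Theorem 3.5 cannot be removed.

## 6 Conclusions

Under (A1) and (A2), second-order points of the sigmoid smoothing of (1.1) exist and accumulate only at M-stationary points, in every space dimension. For $d\ge2$ the same conclusion holds for KKT solutions of bounded Morse index. The key is the estimate (3.6), which prevents homogenization where the adjoint state is negative.

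Two limitations remain. The examples use positive residuals, so they do not decide whether exact second-order points can have a limit that is not S-stationary. Also, our assumptions keep the control bounds inactive near $\Sigma$, so the question in [19] of M-stationarity under arbitrary control bounds is not settled here. It would also be useful to have a discrete version of (3.6), allowing the mesh size and the smoothing parameter to tend to zero together.
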